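# A Near-Quadratic Query Lower Bound in the Counterexample Length for Learning Congruential Grammars with Polynomial-Size Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rivest and Schapire showed that regular languages can be learned with a number of queries that grows only logarithmically with the length $l$ of the counterexamples. Clark (2010) learned congruential context-free grammars with a number of queries polynomial in $l$. We prove that every learner with polynomial-size hypotheses needs $l^{2-o(1)}$ queries, even for finite binary languages whose congruential grammars have $l^{o(1)}$ non-terminals. We also give upper bounds, for computationally unbounded learners that must be correct up to a given length $l$. They show that the exponent 2 is optimal for finite languages, and optimal for the whole class if hypotheses may also contain equations between strings.

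## 1 Introduction

The cost of learning from a Minimally Adequate Teacher (MAT) is measured by two parameters: the size $n$ of the target and the length $l$ of the counterexamples. For regular languages the second matters little. Angluin's LSTAR algorithm [1] stores every prefix of a counterexample, but Rivest and Schapire [2] found that a binary search with $O(\log l)$ membership queries is enough, and such searches are now standard [3]. The lower bounds for automata in [4,5] accordingly concentrate on the number of states.

Clark [6] extended LSTAR to congruential context-free grammars, in which strings derived from the same non-terminal are interchangeable in every context. His learner stores every substring of a positive counterexample, and the estimates in his proof allow a table of $O(n^4l^8)$ cells. As he points out, the shortest string of such a language may be exponentially long in $n$, so here the dependence on $l$ can dominate everything else. Kanazawa and Kappé [7] have since studied decision problems for the class. We know of no earlier result that excludes a logarithmic dependence on $l$.

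In this paper we show that no learner with polynomial-size hypotheses can manage with $\mathrm{poly}(n)\,l^{2-\varepsilon}$ queries, for any $\varepsilon>0$. The proof needs no complexity assumption. It covers randomised learners and arbitrary context-free hypotheses, even when these are supplemented by length-preserving equations. We construct the hard languages in Section 3 and prove the bound in Section 4.

In Sections 5 and 6 we ask whether the exponent could be larger. There the learner has unlimited computation, still uses polynomial-size hypotheses, and must be correct on strings of length at most $l$. For finite languages, $O(n^6l^{2+\varepsilon})$ queries suffice with ordinary grammars as hypotheses. For all congruential languages, $O(n^4l^{2+\varepsilon})$ queries suffice with equations, and $O(n^4l^{4+\varepsilon})$ without them.

## 2 Notation

The alphabet $\Sigma$ is fixed, and $\lambda$ is the empty string. We write $u\equiv_L v$ if $xuy\in L\Leftrightarrow xvy\in L$ for all $x,y$. This relation is compatible with concatenation.

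As in [6], a context-free grammar (CFG) has a set of initial symbols, and it is in Chomsky Normal Form (CNF) if its productions have the forms $A\to BC$, $A\to a$ and $A\to\lambda$. A *yield* of $A$ is a terminal string derived from $A$. A grammar $G$ is *congruential* if any two yields of one non-terminal are related by $\equiv_{L(G)}$. Targets are congruential CNF grammars with at most $n$ non-terminals.

A *hypothesis* $H$ consists of an arbitrary CFG and a finite set of equations $u=v$ between terminal strings of equal length. Its language $L(H)$ is the closure of the language of the CFG under replacing one side of an equation by the other. Its size $|H|$ is the total number of symbols in its productions and equations. A hypothesis without equations is *plain*; these are the hypotheses of [6]. Equations between strings, without our restriction on lengths, are the other familiar way of describing these languages [7,8].

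An *ordinary teacher* answers membership queries, and answers an equivalence query by accepting the hypothesis or returning a counterexample. The learner succeeds when a hypothesis is accepted. Following [6], we require resource bounds to hold at every step, with $l\geq1$ the length of the longest counterexample so far.

An *$l$-bounded teacher*, in the manner of [9], returns only counterexamples of length at most $l$, and accepts when there are none. With such a teacher the learner is told $n$ and $l$.

## 3 Polygon Grammars

We first describe the idea informally. We build many languages with a large common part, the *core*. A core string consists of runs of $b$, and its constituents begin and end at secret points inside these runs. Exchanging constituents between core strings gives new strings of the language. Each of these has at least two runs whose lengths depend on independent secrets, so it is hard to guess. The teacher need not reveal one either, because no small hypothesis describes the core. Section 7 works through the smallest case.

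### 3.1 Construction of the Grammars

Fix integers $d,M\geq1$, and put $E=2^d$ and $N=4E$. Take a convex polygon with vertices $0,\dots,N-1$. For $1\leq j\leq d$ and each vertex $p$ divisible by $2^j$, draw a triangle of *level* $j$ with *left foot* $p$, *tip* $p+2^{j-1}$ and *right foot* $(p+2^j)\bmod N$. The triangles of one level form a ring in which neighbours share a foot. Together with the two *blank* triangles $\{0,E,2E\}$ and $\{0,2E,3E\}$, these triangles triangulate the polygon.

A *label* is an element of $\{0,\dots,E-1\}$. A *key* $\kappa$ gives a number $\kappa(j,v,e)\in\{1,\dots,M\}$ for each level $j$, each vertex $v$ divisible by $2^j$, and each label $e$. A triangle $T$ of level $j$ with label $e$ contributes to each of its vertices the amount

$$
c(T,e,v)=\begin{cases}
e & \text{if $v$ is its tip,}\\
e+E\,\kappa(j,v,e) & \text{if $v$ is its left foot,}\\
e+E\,(M-\kappa(j,v,e)) & \text{if $v$ is its right foot.}
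\end{cases}
$$

A blank triangle may only have label 0, and contributes 0. Thus every contribution equals the label modulo $E$.

For a labelling $f$ of all the triangles, let $r_v$ be the sum of the contributions to $v$. Using the *separators* $\langle i\rangle=ba^ib$, define

$$
w_\kappa(f)=b^{r_0}\langle1\rangle\, b^{r_1}\langle2\rangle\cdots b^{r_{N-1}}\langle N\rangle .
$$

Each separator occurs exactly once as a substring. Let $L_\kappa$ be the finite set of all strings $w_\kappa(f)$. Their length is at most $3NE(M+1)+N(N+5)/2\leq 40E^2M$. In this section and the next we put

$$l=80E^2M.$$

The grammar for $L_\kappa$ has an initial symbol $S$ and a non-terminal $X_{pq}$ for each edge $p<q$ of the triangulation. Its productions are $S\to X_{0,N-1}\langle N\rangle$, the productions $X_{p,p+1}\to\langle p+1\rangle$, and

$$
X_{pq}\to b^{c(T,e,p)}\,X_{pm}\,b^{c(T,e,m)}\,X_{mq}\,b^{c(T,e,q)}
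$$

for each triangle $T=\{p<m<q\}$ and each label $e$ allowed for it. A derivation from $X_{pq}$ amounts to a labelling of the triangles whose vertices lie in $[p,q]$.

**Lemma 1.** *For an edge $p<q$, the residues modulo $E$ of $r_{p+1},\dots,r_{q-1}$ determine the labels of the triangles in $[p,q]$, in a way that does not depend on $\kappa$.*

*Proof.* We use induction on $q-p$. If $q=p+1$ there are no such triangles. Otherwise there is a triangle $T=\{p<m<q\}$, and the labels in $[p,m]$ and $[m,q]$ are determined. Every triangle at $m$ other than $T$ lies in one of these two intervals. Subtracting their labels from $r_m$ gives the label of $T$ modulo $E$. ∎

**Lemma 2.** *$L_\kappa$ has a congruential CNF grammar with $O(4^d(d+\log M))$ non-terminals.*

*Proof.* Suppose that $u$ is a yield of $X_{pq}$ and $xuy=w_\kappa(f)$. Separators occur only once, so the runs between the separators of $u$ have lengths $r_{p+1},\dots,r_{q-1}$. By Lemma 1 the derivation of $u$ uses the labels given by $f$. Hence $u$ equals the yield of $X_{pq}$ in the derivation of $w_\kappa(f)$, and it stands in the same position. Replacing it by any other yield of $X_{pq}$ therefore gives a string of $L_\kappa$. So the yields of $X_{pq}$ are congruent.

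There are $O(E^2)$ productions. To put them in CNF, generate each power of a letter with $O(\log EM)$ non-terminals by repeated doubling, and then binarise. Each new non-terminal, like $S$, has just one production. Its yields are congruent by induction, since congruence is compatible with concatenation. ∎

### 3.2 The Core

A labelling is *uniform* if, for each $j$, all triangles of level $j$ have the same label $\sigma_j$. The two triangles of level $j$ at a foot then contribute $2\sigma_j+EM$ between them. The resulting string does not depend on the key, and we write it $w(\sigma)$. The *core* $K$ is the set of these strings. It has $E^d=2^{d^2}$ elements and is contained in every $L_\kappa$.

**Lemma 3.** *If $z\notin K$ and $\kappa$ is uniformly random, then $\Pr[z\in L_\kappa]\leq M^{-2}$.*

*Proof.* We may assume that $z$ lies in some $L_\kappa$. By Lemma 1 it determines a labelling $f$, the same for all keys, and $f$ is not uniform. Some ring, say of level $j$, is then not constantly labelled. So the label changes at two distinct feet $v,v'$ of that ring.

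For this fixed $f$, the number $r_v$ is an affine function of the entries $\kappa(\cdot,v,\cdot)$. Let $e$ be the label of the level $j$ triangle with left foot $v$. Its neighbour at $v$ has a different label, so $\kappa(j,v,e)$ has coefficient $E\neq0$. Hence $r_v$ takes the value required by $z$ with probability at most $1/M$. The same holds at $v'$, and the two events depend on disjoint sets of entries. ∎

For $t=0,1,2,3$, call the substring of $w(\sigma)$ from $\langle tE+1\rangle$ to $\langle (t+1)E\rangle$ inclusive a *sector*. The four sectors are disjoint. The run at the vertex $tE+2^{j-1}$ has length $\sigma_j+\sum_{i<j}(2\sigma_i+EM)$, so each sector determines $\sigma$. Since separators are unique, *a sector of one core string is not a substring of any other core string*.

The next proof uses the usual exchange of two yields of one non-terminal; compare [10,11].

**Lemma 4.** *If $|H|<2^{d^2}$, then $L(H)$ and $K$ differ on a string of length at most $l$.*

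*Proof.* Suppose that they do not. Binarise the CFG of $H$. The number of its useful non-terminals, plus the number of non-empty sides of equations, is at most $|H|$. We assign to each core string one of these objects, and show that no object is used twice.

Suppose that the CFG generates $w(\sigma)$. In a derivation tree, take a lowest node that covers a whole sector, and assign its non-terminal to $w(\sigma)$. Write $w(\sigma)=xu_1u_2y$, where $u_1,u_2$ are the yields of the two children of this node. Neither child covers a sector. The three cuts between $x,u_1,u_2,y$ break at most three sectors, so $x$ or $y$ contains one.

If $w(\tau)$ is assigned the same non-terminal, with yield $u'$, then $xu'y\in L(H)$. This string has length at most $l$, so it is in $K$. It contains a sector of $w(\sigma)$ and a sector of $w(\tau)$, and so $\sigma=\tau$.

Now suppose that the CFG does not generate $w(\sigma)$. Then some equation turns $w(\sigma)=xuy$ into a different string $xvy\in L(H)$. It has the same length, so it is another core string, and neither $x$ nor $y$ can contain a sector. Therefore $u$ contains one, and $u$ occurs in no other core string. We assign the side $u$ to $w(\sigma)$.

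It follows that $|K|\leq|H|$, a contradiction. ∎

## 4 Lower Bound

The teacher will behave as though the target were $K$ for as long as it truthfully can. Adversaries of this kind are due to Angluin [12,13].

**Theorem 1.** *Let $d,M,Q\geq1$ and $l=80\cdot4^dM$. For every learner, possibly randomised, there are a finite language over $\{a,b\}$, having a congruential CNF grammar with $O(4^d(d+\log M))$ non-terminals, and a teacher for it, such that the following holds with probability at least $1-Q/M^2$. During the first $Q$ queries, as long as all hypotheses have size less than $2^{d^2}$, every equivalence query receives a counterexample of length at most $l$. The teacher may be taken to be ordinary or $l$-bounded.*

*Proof.* The *default answer* to a membership query says whether the string is in $K$. The default answer to a hypothesis $H$ of size less than $2^{d^2}$ is the first string, in length-lexicographic order, on which $L(H)$ and $K$ differ. By Lemma 4 it has length at most $l$. The teacher for $L_\kappa$ gives the default answer whenever this is correct for $L_\kappa$, and otherwise gives any correct answer.

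Fix the learner's random choices. Run it on default answers for $Q$ queries, stopping earlier if it proposes a hypothesis that is too large. This run does not depend on $\kappa$. Since $K\subseteq L_\kappa$, each default answer can be wrong only if one particular string outside $K$ belongs to $L_\kappa$. By Lemma 3, all the answers are correct for at least a fraction $1-Q/M^2$ of the keys. For those keys the real run begins with the run just described. Averaging over the learner's random choices gives a key with the stated property, and Lemma 2 gives its grammar. ∎

**Corollary 1.** *Let $\alpha>0$ and $0<\varepsilon<2$. No learner whose hypotheses have size at most $\alpha(nl)^\alpha$ learns every finite congruential language over $\{a,b\}$, with probability at least $1/2$, within $\alpha n^\alpha l^{2-\varepsilon}$ queries. This holds for both kinds of teacher.*

*Proof.* Take $M=2^{\lceil d^{3/2}\rceil}$ and $Q=M^2/4$, and let $d$ grow. Then $n=l^{o(1)}$ and $Q=l^{2-o(1)}$, while $2^{d^2}$ exceeds every fixed power of $l$. For large $d$, the permitted size is below $2^{d^2}$ and the permitted number of queries is below $Q$. By Theorem 1 the learner fails with probability at least $3/4$. ∎

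## 5 Counting Classes

We turn to upper bounds, with an $l$-bounded teacher. Exchanging two constituents involves four endpoints, so one might expect that an exchange could be hidden among $l^4$ possibilities. In this section we show that two substrings which begin alike and end alike offer far fewer places to hide.

Fix $n$ and $l$. Consider the CNF grammars $G$ on $n$ given non-terminals with the following decidable property: if $u,v$ are yields of one non-terminal, $|u|=|v|$ and $|xuy|\leq l$, then $xuy\in L(G)\Leftrightarrow xvy\in L(G)$. Call them *candidates*. There are $2^{O(n^3)}$ candidates, and the target is one of them, up to renaming and unused symbols.

Let $\mathcal G$ be a non-empty set of candidates. Probabilities below refer to a uniformly random $G\in\mathcal G$. Fix a parameter $0<\theta\leq1$ and put

$$\eta=\theta^2/(16n).$$

**Definition 1.** *$\mathcal G$ is settled if each string of length at most $l$ is generated with probability at most $\eta$ or at least $1-\eta$. Its consensus $C$ is the set of strings of length at most $l$ of the second kind.*

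Assume that $\mathcal G$ is settled. Write $u\approx v$ if $|u|=|v|$ and $u\equiv_Cv$. This is a congruence, and $C$ is a union of its classes.

**Definition 2.** *Let $J,x,J'$ be strings, with $J,J'$ non-empty. A grammar hits $(J,x,J')$ if $pxq$ is a yield of one of its non-terminals, for some suffix $p$ of $J$ and some prefix $q$ of $J'$. The triple is heavy if it is hit with probability at least $\theta\sqrt{|J||J'|}$, and light otherwise.*

**Lemma 5.** *For fixed $J,J'$, the strings $JxJ'$ of length at most $l$ with $(J,x,J')$ heavy lie in at most $B=8nl/\theta^2$ classes of $\approx$.*

*Proof.* Take strings $x_1,\dots,x_g$ of one length, giving heavy triples and pairwise inequivalent strings $Jx_iJ'$. It suffices to show that $g\leq8n/\theta^2$.

Whenever $G$ hits $(J,x_i,J')$, choose a *witness* $(A,p,q)$ such that $px_iq$ is a yield of $A$. There are at most $4n|J||J'|$ possible witnesses. Count the ordered pairs $(i,i')$, including those with $i=i'$, that receive the same witness. If $G$ hits $Z$ of the triples, this count is at least $Z^2/(4n|J||J'|)$ by the Cauchy–Schwarz inequality. Since $\mathbb E[Z]\geq g\theta\sqrt{|J||J'|}$, the expected count is at least $g^2\theta^2/(4n)$.

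For $i\neq i'$, fix a context that puts exactly one of $Jx_iJ'$ and $Jx_{i'}J'$ into $C$. Both resulting strings have length at most $l$. If $i$ and $i'$ have the same witness, then $G$ treats these two strings alike, and so disagrees with $C$ on one of them. This has probability at most $2\eta$. Hence

$$\frac{g^2\theta^2}{4n}\leq g+2\eta g^2=g+\frac{g^2\theta^2}{8n},$$

which gives the bound. ∎

We next relate triples to derivations. In a derivation tree of a non-empty string $w$, discard the nodes with empty yield and identify nodes that cover the same interval. What remains is a full binary tree whose leaves are the letters of $w$. From now on *tree* means a tree of this kind.

Suppose that $w=J_1\cdots J_r$ is divided into non-empty *blocks*, with $|w|\leq l$. Assign each position $i\in\{0,\dots,|w|-1\}$ to the block containing letter $i+1$, and position $|w|$ to block $r$. A node has *span* $(s,t)$, and *width* $t-s$, if its endpoints are assigned to blocks $s$ and $t$. The root has span $(1,r)$, and leaves have width at most 1. The children of a node of span $(s,t)$ have spans $(s,m)$ and $(m,t)$ for some $m$.

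We identify a pair $s<t$ with the triple $(J_s,\,J_{s+1}\cdots J_{t-1},\,J_t)$. A grammar hits every span of positive width in any of its trees for $w$. For each $\delta\geq1$,

$$
\mathbb E[\text{number of light pairs of width $\delta$ that are hit}]
\;\leq\;\sum_s\theta\,\frac{|J_s|+|J_{s+\delta}|}{2}\;\leq\;\theta l. \tag{1}
$$

## 6 Algorithm

The learner follows the majority scheme of Hegedűs [14] and Hellerstein et al. [15]. It asks membership queries until its candidates are settled, and then proposes their consensus. What has to be proved is that the consensus has a small description already when $1/\eta$ is little more than $l^2$.

**Algorithm 1.** LearnByConsensus

1. Let $\mathcal G$ be the set of candidates. If the target is known to be finite, keep only those with finite languages.
2. If $\mathcal G$ is not settled, ask a membership query on a string that shows this.
3. Otherwise, propose a hypothesis for $C$, built by Lemma 6 or Lemma 7. Stop if it is accepted.
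4. Delete the candidates contradicted by the answer, and return to step 2.

Below, $k\geq1$ is a fixed integer, and the degrees of polynomials may depend on $k$.

### 6.1 A Grammar for the Consensus

**Lemma 6.** *Suppose that all trees of grammars in $\mathcal G$, for strings of length at most $l$, have height at most $h$, where $h\geq 1$. Put $\Delta=4h\lceil l^{1/k}\rceil$ and $\theta=1/(2\Delta l)$. If $\mathcal G$ is settled, then $C$ has a CFG of size polynomial in $n$, $h$ and $l$.*

*Proof.* We compress the strings of $C$ in $k$ rounds, and then undo the compression with a grammar.

*Dictionaries.* Let $\Gamma_0=\Sigma$. To obtain $\Gamma_{j+1}$, start from $\Gamma_j$. For each $J,J'\in\Gamma_j$, and each class that contains a string $JxJ'$ of length at most $l$ with $x\neq\lambda$ and $(J,x,J')$ heavy, add one such $x$. By Lemma 5, $|\Gamma_{j+1}|\leq|\Gamma_j|+B|\Gamma_j|^2$, so $|\Gamma_k|$ is polynomial.

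We also treat $\Gamma_j$ as an alphabet, and write $\bar\omega$ for the concatenation of a sequence $\omega$ over it. Let $C_j$ be the set of non-empty sequences $\omega$ over $\Gamma_j$ with $\bar\omega\in C$.

*Expansions.* For each $j<k$, introduce fresh non-terminals $[J,x,J']$, where $J,J'\in\Gamma_j$ and $x\in\Gamma_{j+1}\cup\{\lambda\}$. Their terminal alphabet is $\Gamma_j$, and their productions are

$$[J,\lambda,J']\to\lambda,$$

$$[J,x,J']\to[J,y,J'']\;J''\;[J'',z,J']\qquad\text{whenever } JyJ''zJ'\approx JxJ'.$$

By induction on derivations, if $[J,x,J']$ derives $\xi$ then $J\bar\xi J'\approx JxJ'$.

An *expansion* of a sequence over $\Gamma_{j+1}$ is obtained by writing it as $I_0x_1I_1\cdots x_gI_g$, with $I_i\in\Gamma_j$ and $x_i\in\Gamma_{j+1}\cup\{\lambda\}$, and replacing each $x_i$ by a sequence derived from $[I_{i-1},x_i,I_i]$. Each replacement leaves all the $I_i$ in place and preserves the class of the concatenation. So expansions of members of $C_{j+1}$ lie in $C_j$.

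*Compression.* We claim that each $\omega=J_1\cdots J_r\in C_j$ is an expansion of a member of $C_{j+1}$ with at most $3+r/(2l^{1/k})$ symbols.

By (1), the probability that $G$ fails to generate $\bar\omega$, or hits a light pair of width at most $\Delta$, is at most $\eta+\Delta\theta l<1$. Choose a $G$ that does neither, and a tree of $G$ for $\bar\omega$.

If a node has span $(s,t)$ with $0<t-s\leq\Delta$, then some $[J_s,x,J_t]$ derives $J_{s+1}\cdots J_{t-1}$. We check this from the leaves upwards. It is clear for width 1, and also when a child has the same span. Otherwise the children have spans $(s,m)$ and $(m,t)$ with $s<m<t$, and supply non-terminals $[J_s,y,J_m]$ and $[J_m,z,J_t]$. The pair $(s,t)$ is heavy, so some $x\in\Gamma_{j+1}$ satisfies

$$J_sxJ_t\approx J_sJ_{s+1}\cdots J_t\approx J_syJ_mzJ_t.$$

The production that we need is therefore present.

At each of the depths $0,\dots,h-1$, at most $r/\Delta$ nodes have width greater than $\Delta$, and no leaf does. So there are at most $1+hr/\Delta$ maximal nodes of width at most $\Delta$. Their spans run consecutively from 1 to $r$. For each of these spans of positive width, replace $J_{s+1}\cdots J_{t-1}$ by its $x$. The resulting sequence lies in $C_{j+1}$, has $\omega$ as an expansion, and has at most $3+2hr/\Delta$ symbols. This proves the claim.

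*The grammar.* Starting from at most $l$ symbols, $k$ compressions leave at most 7. Let $D_k$ consist of the members of $C_k$ with at most 7 symbols, and let $D_j$ be the set of expansions of members of $D_{j+1}$. We have shown that $D_0=C\setminus\{\lambda\}$.

The set $D_k$ can be listed in polynomial size. To pass from $D_{j+1}$ to $D_j$, use a non-deterministic transducer that guesses the form $I_0x_1I_1\cdots x_gI_g$ and outputs $[I_{i-1},x_i,I_i]$ in place of $x_i$. It need only remember the last $I_{i-1}$ and the pending $x_i$, so it has polynomial size. The usual triple construction gives a CFG for the image of $D_{j+1}$, with a polynomial increase in size. Adding the productions above gives a CFG for $D_j$. We do this $k$ times, and finally add $\lambda$ if it is in $C$. ∎

### 6.2 Equations for the Consensus

With equations we need no assumption about height.

**Lemma 7.** *Put $\theta=1/\bigl(16k\,l^{1+1/k}(1+\ln l)\bigr)$. If $\mathcal G$ is settled, then $C=L(H)$ for a hypothesis $H$ of size polynomial in $n$ and $l$.*

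*Proof.* Call a string *normal* if it is lexicographically least in its class of $\approx$. Let $P_0=\Sigma\cup\{\lambda\}$. Obtain $P_{j+1}$ from $P_j$ by adding all substrings of the normal strings $JxJ'$ of length at most $l$ for which $J,J'\in P_j$ and $(J,x,J')$ is heavy. Each $P_j$ is closed under substrings. By Lemma 5, $|P_{j+1}|\leq|P_j|+Bl^2|P_j|^2$, so $|P_k|$ is polynomial.

The CFG of $H$ lists $C\cap P_k$. Its equations equate each string of $P_k^4$ with the normal string of its class. Clearly $L(H)\subseteq C$.

Conversely, start from any member of $C$, and normalise substrings in $P_k^4$ for as long as possible. The string decreases lexicographically at each step. So we reach some $w\in C$ all of whose substrings in $P_k^4$ are normal. It suffices to show that $w\in P_k$.

Suppose not. For each $j<k$, divide $w$ into blocks greedily, always taking the longest next block that lies in $P_j$. Let $W(G)$ be the sum of $1/(t-s)$ over the light pairs $(s,t)$ hit by $G$, in all $k$ divisions. By (1),

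$$\mathbb E[W(G)]\leq k\theta l(1+\ln l)=l^{-1/k}/16 .$$

We will show that $W(G)\geq l^{-1/k}/8$ whenever $G$ generates $w$. More than half of the grammars do so, and this gives a contradiction.

In a tree of $G$ for $w$, take a lowest node $z$ whose yield is not in $P_k$. It is not a leaf, so its yield is in $P_k^2$. Let $\rho_j$ be the least number of members of $P_j$ whose concatenation is this yield. Since $\rho_0\leq l$ and $\rho_k\geq1$, there is a $j<k$ with

$$\rho_{j+1}\geq l^{-1/k}\rho_j. \tag{2}$$

We use the division for this $j$. Call a node of the subtree at $z$ *large* if its yield is not in $P_{j+1}$. Then $z$ is large, no leaf is large, and large nodes have positive width. We need three facts.

*Large nodes have light spans.* If a large node has span $(s,t)$, then $J_s\cdots J_t\in P_jP_k^2P_j\subseteq P_k^4$, so this string is normal. If the span were heavy, all substrings of this string would be in $P_{j+1}$, including the yield of the node.

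*Large nodes have width at most $2\rho_j$.* An interval of width at least 3 contains a whole block together with the next letter. By greediness it cannot spell a member of $P_j$. So $z$, and every node below it, has width at most $2\rho_j$.

*Large nodes have at least $\rho_{j+1}/4$ distinct spans.* For a node $v$ in the subtree at $z$, let $g(v)$ count the distinct spans of large nodes in the subtree at $v$. We show by induction that the yield of $v$ is a concatenation of at most $3g(v)+1$ members of $P_{j+1}$. This is clear if $v$ is not large.

If $v$ is large, take a lowest large node $v'$ in its subtree with the same span as $v$, and let $v_1,v_2$ be the children of $v'$. No span of positive width occurs in the subtrees at both $v_1$ and $v_2$. No large node in either subtree has the span of $v$. Hence $g(v)\geq1+g(v_1)+g(v_2)$. The yield of $v$ consists of part of a block, the yields of $v_1$ and $v_2$, and part of another block. It therefore needs at most

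$$2+(3g(v_1)+1)+(3g(v_2)+1)\leq3g(v)+1$$

pieces. In particular $\rho_{j+1}\leq3g(z)+1\leq4g(z)$.

The three facts give $W(G)\geq\rho_{j+1}/(8\rho_j)$, which is at least $l^{-1/k}/8$ by (2). ∎

### 6.3 Convergence Proof

**Theorem 2.** *Fix $\varepsilon>0$. With an $l$-bounded teacher and no limit on computation, congruential CNF grammars with at most $n$ non-terminals can be learned, using hypotheses of size polynomial in $n$ and $l$, with*

1. *$O(n^6l^{2+\varepsilon})$ queries and plain hypotheses, if the target language is finite;*
2. *$O(n^4l^{2+\varepsilon})$ queries and hypotheses with equations, for every target;*
3. *$O(n^4l^{4+\varepsilon})$ queries and plain hypotheses, for every target.*

*In the first two statements the exponent of $l$ cannot be made less than 2, whatever polynomial in $n$ is allowed.*

*Proof.* Choose $k>2/\varepsilon$ and run Algorithm 1. All its steps are effective, and the target is never deleted. A membership query deletes at least a fraction $\eta$ of $\mathcal G$. A counterexample is a string of length at most $l$ on which $C$ is wrong, so it deletes at least a fraction $1-\eta$. The number of queries is therefore $O(n^3/\eta)=O(n^4/\theta^2)$.

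With Lemma 7 this gives statement 2. With Lemma 6 it gives $O(n^4h^2l^{2+2/k})$. We can always take $h=l$, which gives statement 3.

If $L(G)$ is finite we can take $h=n$. Indeed, a longer path would contain two strictly nested intervals derived from the same non-terminal, and pumping would give infinitely many strings. This gives statement 1. The last assertion is Corollary 1. ∎

## 7 Sample Run

We illustrate the teacher of Section 4 with $d=1$ and $M=10$. The polygon is an octagon with one ring of four triangles. We write a string as its vector $(r_0,\dots,r_7)$. The core consists of

$$(20,0,20,0,20,0,20,0)\quad\text{and}\quad(22,1,22,1,22,1,22,1).$$

Suppose that the learner has seen both strings, and tries to move the constituent $X_{02}$ from the second into the first. Put $\delta_v=\kappa(1,v,1)-\kappa(1,v,0)$. The correct result is

$$(21+2\delta_0,\;1,\;21-2\delta_2,\;0,20,0,20,0).$$

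A query with only one of the two shifts right gets the same answer as a query with neither right. So each guess succeeds for at most one key in 100.

In this small case the learner can escape by proposing the two core strings as its hypothesis, which forces the teacher to reveal a mixed string. The further levels are there to prevent this. With $d$ levels the grammar and the strings grow by a factor $2^{O(d)}$, while the core grows to $2^{d^2}$ strings.

## 8 Discussion

Clark's learner is polynomial in $n$ and $l$, and Corollary 1 shows that it cannot be made polynomial in $n$ and $\log l$. The corollary counts queries, so writing long strings in compressed form does not help. Unlike the cryptographic hardness of learning general CFGs [16], the obstacle is a lack of information, and it occurs inside a class that is polynomially learnable.

Some limit on the size of hypotheses is necessary. With a bounded teacher, a learner that could list all the short strings generated by most of its candidates would finish in $O(n^3)$ queries. Every polynomial-time learner respects the limit that we have imposed.

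We stated the upper bounds for a bounded teacher because, with an ordinary one, a learner may enlarge its own budget by provoking long counterexamples; see the remarks in [6,13]. When the target is finite and $l$ is at least the length of its longest string, Algorithm 1 identifies it exactly.

Two questions remain open. For infinite languages with plain hypotheses, we have placed the exponent of $l$ only between 2 and 4. By Theorem 2, a lower bound above 2 for bounded teachers would have to use recursion in the target, and could not apply to hypotheses with equations. Secondly, Algorithm 1 searches through exponentially many candidates, and we do not know whether its query bounds can be reached in polynomial time.

## References

1. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation 75(2), 87–106 (1987)
2. Rivest, R.L., Schapire, R.E.: Inference of finite automata using homing sequences. Information and Computation 103(2), 299–347 (1993)
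3. Isberner, M., Steffen, B.: An abstract framework for counterexample analysis in active automata learning. In: ICGI 2014. PMLR, vol. 34, pp. 79–93 (2014)
4. Balcázar, J.L., Díaz, J., Gavaldà, R., Watanabe, O.: The query complexity of learning DFA. New Generation Computing 12, 337–358 (1994)
5. Kruger, L., Garhewal, B., Vaandrager, F.: Lower bounds for active automata learning. In: ICGI 2023. PMLR, vol. 217, pp. 157–180 (2023)
6. Clark, A.: Distributional learning of some context-free languages with a minimally adequate teacher. In: ICGI 2010. LNAI, vol. 6339, pp. 24–37. Springer (2010)
7. Kanazawa, M., Kappé, T.: Decision problems for Clark-congruential languages. In: ICGI 2018. arXiv:1805.04402
8. Boasson, L., Sénizergues, G.: NTS languages are deterministic and congruential. J. Comput. Syst. Sci. 31(3), 332–342 (1985)
9. Watanabe, O.: A framework for polynomial-time query learnability. Mathematical Systems Theory 27, 211–229 (1994)
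10. Ogden, W., Ross, R.J., Winklmann, K.: An "interchange lemma" for context-free languages. SIAM J. Comput. 14(2), 410–415 (1985)
11. Filmus, Y.: Lower bounds for context-free grammars. Information Processing Letters 111(18), 895–898 (2011)
12. Angluin, D.: Queries and concept learning. Machine Learning 2(4), 319–342 (1988)
13. Angluin, D.: Negative results for equivalence queries. Machine Learning 5(2), 121–150 (1990)
14. Hegedűs, T.: Generalized teaching dimensions and the query complexity of learning. In: COLT 1995, pp. 108–117 (1995)
15. Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., Wilkins, D.: How many queries are needed to learn? J. ACM 43(5), 840–862 (1996)
16. Angluin, D., Kharitonov, M.: When won't membership queries help? J. Comput. Syst. Sci. 50(2), 336–355 (1995)
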